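# The Minimax Regret of Finite-Horizon Dynamical Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

When actions have lasting effects and the process has a deadline, the best action changes as the deadline approaches. The Dynamical Linear Bandit (DLB) of Mussi, Metelli and Restelli (2023) models such effects with a hidden linear system, but its regret guarantees require stability and compare with the best constant action. We determine how far they can be extended to the optimal non-stationary policy. Over $K$ episodes of $H$ rounds, with $d\ge2$ action dimensions, noise level $\sigma\ge 1$, $T=KH$, and $K$ at least a fixed polynomial in $\sigma dH$, the minimax regret is
$$\Theta\Big(\sigma d\sqrt{T\Lambda}\,\log\frac{eH}{\Lambda}\Big),\qquad \Lambda=\min\{H,\log K\}.$$
The upper bound holds for every compact action set and every system order, without stability. The lower bound shows that both factors beyond the static rate $\sigma d\sqrt T$ are necessary. We also determine, up to universal constants, how the rate improves under a bound on the spectral radius.

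## 1. Introduction

An advertiser who repeatedly runs a promotion of fixed length should build awareness in its first days and buy conversions in its last. The effect of each investment is spread over the following days, and only the combined effect of all past investments is observed.

Mussi et al. (2023) model this kind of feedback as a DLB, in which the actions drive a hidden linear system. On a single trajectory of a system with spectral radius at most $\bar\rho<1$, their algorithm holds each action until the system nearly reaches its steady state. It has regret $\widetilde O(d\sqrt T/(1-\bar\rho)^{3/2})$ against the best constant action. Their Appendix C shows that, with a deadline, the optimal policy is instead a non-stationary sequence of actions. They do not study how to learn it.

That sequence depends on $H$ unknown vectors in $\mathbb R^d$, one per round. Holding an action fixed gives one noisy measurement of each vector per episode, whereas a static bandit gives $H$ measurements of a single vector. Treating an episode as one pull of a $dH$-dimensional linear bandit gives a leading regret term $\widetilde O(\sigma dH\sqrt T)$. We show that the true price of the deadline is polylogarithmic in $T$, and we find it up to constants.

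**Contributions.** In Section 2 we formulate the episodic problem and prove a lower bound. In Section 3 we give an algorithm, DynLin-Tree, that matches it. Write $\tau=1/(1-\bar\rho)$, where $\bar\rho\in[1/2,1)$. For $d\ge2$, $\sigma\ge1$ and $K\ge C(\sigma dH)^4$, the minimax regret has three regimes.

| Episode length | Minimax regret, up to universal constants |
|---|---|
| $H\le\log K$ | $\sigma dH\sqrt K$ |
| $\log K\le H\le\tau\log K$ | $\sigma d\sqrt{T\log K}\,\log(eH/\log K)$ |
| $H\ge\tau\log K$ | $\sigma d\sqrt T+\sigma d\sqrt{K\tau}\,\log K\,\log(e\tau)$ |

Without a stability assumption, the second row holds for all $H\ge\log K$. When $K$ is also polynomial in $H$, the rate is $\sigma d\sqrt T\log^{3/2}T$. All proofs are in Appendix A.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_V^2=x^\top Vx$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. For a matrix $A$, $\rho(A)$ is the spectral radius and $\Phi(A)=\sup_{s\ge0}\|A^s\|_2/\rho(A)^s$. A random vector $\xi$ is $\sigma^2$-subgaussian if $\mathbb E e^{\langle\zeta,\xi\rangle}\le e^{\sigma^2\|\zeta\|^2/2}$ for all $\zeta$. A sequence of $H$ vectors in $\mathbb R^d$ is identified with a vector in $\mathbb R^{dH}$. Throughout, $K\ge3$ and
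$$\Lambda=\min\{H,\log K\},\qquad H_{\bar\rho}=\min\Big\{H,\frac{\log K}{1-\bar\rho}\Big\}.$$

## 2. Setting

We describe the interaction (Section 2.1), recall the optimal policy (Section 2.2), and state the lower bound (Section 2.3).

### 2.1 Problem Formulation

Every episode starts from the same unknown state $x_1$. In round $t\in[H]$, the learner chooses $u_t\in\mathcal U\subset\mathbb R^d$ and observes only the reward $y_t$, where
$$y_t=\langle\omega,x_t\rangle+\langle\theta,u_t\rangle+\eta_t,\qquad x_{t+1}=Ax_t+Bu_t+\epsilon_t.$$
The noises have mean zero given the past. The parameters and the dimension of the state are unknown. A policy may be randomized and may use all earlier rewards, including those of the current episode.

**Markov Parameters.** Let $h^{\{0\}}=\theta$ and $h^{\{s\}}=B^\top(A^{s-1})^\top\omega$ for $s\ge1$. It is convenient to list them backwards:
$$g_t=h^{\{H-t\}},\qquad q_t=\sum_{i=t}^Hg_i,\qquad t\in[H].$$
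Set $g_t=0$ for $t>H$, and define the shift $S$ by $(Sg)_t=g_{t+1}$. The action sequence $\mathbf u\in\mathcal U^H$ then produces the rewards
$$y_{H-a}=o_{H-a}+\langle\mathbf u,S^ag\rangle+\xi_{H-a},\qquad a=0,\dots,H-1,\tag{1}$$
where $o_t=\omega^\top A^{t-1}x_1$ and $\xi_t=\eta_t+\sum_{s=1}^{t-1}\omega^\top A^{s-1}\epsilon_{t-s}$.

**Assumption 1 (Boundedness).** The set $\mathcal U$ is compact, and $|\langle q_t,u\rangle|\le1$ for all $t\in[H]$ and $u\in\mathcal U$.

**Assumption 2 (Noise).** If the actions of an episode are fixed before it starts, its noise vector $\xi\in\mathbb R^H$ is $\sigma^2$-subgaussian conditionally on the past. The value $\sigma>0$ is known.

**Remark.** Mussi et al. take $\eta_t$ and $\epsilon_t$ to be independent and $\sigma_0^2$-subgaussian given the past. By the tower rule and Young's convolution inequality, Assumption 2 then holds with
$$\sigma^2=\sigma_0^2\Big(1+\Big(\sum_{s=0}^{H-2}\|\omega^\top A^s\|\Big)^2\Big).$$
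Without state noise, it holds with $\sigma=\sigma_0$.

### 2.2 Optimal Policy

Summing (1) shows that the expected reward of an episode is $\sum_to_t+\mathbb E\sum_t\langle q_t,u_t\rangle$. Hence it is optimal to play $u_t^*\in\arg\max_{u\in\mathcal U}\langle q_t,u\rangle$ in round $t$ (Mussi et al., 2023, Appendix C). Writing $u_{k,t}$ for the action in round $t$ of episode $k$, we define
$$\Delta_t(u)=\langle q_t,u_t^*-u\rangle,\qquad R_K=\sum_{k=1}^K\sum_{t=1}^H\Delta_t(u_{k,t}).$$
Thus $\mathbb ER_K$ is the expected loss against the best policy that knows the system.

### 2.3 Regret Lower Bound

**Theorem 2.1 (Lower Bound).** *There is a universal constant $C$ with the following property. Let $d\ge2$, $\sigma\ge1$, $\bar\rho\in[1/2,1)$ and $K\ge C(\sigma dH)^4$, and let $\mathcal U$ be the Euclidean unit ball. For every policy, there is a DLB satisfying Assumptions 1 and 2 on which*
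$$\mathbb ER_K\gtrsim\sigma d\sqrt T+\sigma d\sqrt{KH_{\bar\rho}\Lambda}\,\log\frac{eH_{\bar\rho}}{\Lambda}.$$
*This DLB has $\rho(A)=\bar\rho$, $\Phi(A)=1$, $\|\theta\|,\|\omega\|,\|B\|_2\le1$, independent $\mathcal N(0,\sigma^2)$ reward noise, and no state noise.*

Taking $\bar\rho=1-1/(2H)$ gives $H_{\bar\rho}=H$, and hence the lower bound in the abstract.

Two effects combine in the construction. First, an action taken late in an episode reveals nothing about long lags. We split the episode into about $\Lambda$ blocks and halve the reward scale from each block to the next. Exploration is then cheap in late blocks, but it cannot help the earlier ones. Each block has to pay for its own exploration, which gives the factor $\sqrt\Lambda$.

Second, the rewards measure the increments $g_t$, while the decisions depend on their sums $q_t$. Within a block of length $L$, we spread the uncertainty about $q_t$ evenly over about $\log L$ time scales. This gives the remaining logarithm.

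## 3. Algorithm

DynLin-Tree works in stages of geometrically increasing size. In each stage, it adds a Gaussian process to its current estimates of $q_1,\dots,q_H$ and explores with the resulting greedy sequences. Section 3.1 constructs the covariance of this process. Section 3.2 states the algorithm and its guarantees.

### 3.1 Input Design for the Cumulative Markov Parameters

An *experiment* plays two sequences $\mathbf u,\mathbf u'$ in consecutive episodes and subtracts their rewards. By (1), it measures $\langle\mathbf v,S^ag\rangle$ for every $a$, where $\mathbf v=\mathbf u-\mathbf u'$. For a collection of experiments with $G=\sum\mathbf v\mathbf v^\top$, the least-squares Gram matrix has quadratic form
$$\mathcal I_G(g)=\sum_{a=0}^{H-1}\|S^ag\|_G^2.$$

The following deterministic result is the core of the upper bound. In it, the matrix $W_t$ describes how strongly the greedy action of round $t$ reacts to a perturbation.

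**Theorem 3.1 (Input Design).** *Let $\lambda>0$ and $\chi\ge e$, and set*
$$N=\min\{H,\lceil\log(H\chi)\rceil\},\qquad \beta=204\,d\sqrt{HN}\log(eH/N).$$
*Let $\mathcal W$ be the set of matrices $W=\operatorname{diag}(W_1,\dots,W_H)$ with symmetric $d\times d$ blocks satisfying $\lambda I\preceq W_t\preceq\lambda\chi I$. There is a continuous map from $W\in\mathcal W$ to a positive definite $\Sigma\in\mathbb R^{dH\times dH}$, with diagonal blocks $\Sigma_t$, such that:*

1. *$\langle x,\sum_{i\ge t}g_i\rangle^2\le\|x\|_{\Sigma_t}^2\,\mathcal I_{W\Sigma W}(g)$ for all $x\in\mathbb R^d$, $g\in\mathbb R^{dH}$ and $t\in[H]$;*
2. *$\operatorname{tr}(W\Sigma)\le\beta$;*
3. *$\Sigma_t\succeq(H\lambda\chi)^{-1}I$ for all $t$.*

By property 1, inputs with covariance $W\Sigma W$ estimate each $q_t$ with error covariance at most $\Sigma_t$ under unit noise. Property 2 will bound both the cost of exploring and the cost of the remaining error. Note that $\beta\le250dH$, because $\sqrt x\log(e/x)\le2/\sqrt e$ on $(0,1]$.

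### 3.2 Regret Analysis

We use two known results.

**Fact A** (Batson, Spielman and Srivastava, 2012, Theorem 3.1). *For any finite family of vectors $f_i\in\mathbb R^p$, there are weights $s_i\ge0$, at most $4p$ of them nonzero, with $\sum_if_if_i^\top\preceq\sum_is_if_if_i^\top\preceq9\sum_if_if_i^\top$.*

**Fact B** (van Handel, 2025). *There is a universal constant $C_0$ such that $\mathbb EF(X)\le\mathbb EF(C_0Z)$ for every $1$-subgaussian $X\in\mathbb R^p$ and every convex $F:\mathbb R^p\to\mathbb R$, where $Z\sim\mathcal N(0,I)$.*

For Gaussian noise, Jensen's inequality can replace Fact B, with $C_0=1$.

**Normalization.** An affine reparametrization of the actions preserves the gaps and the form of (1). We may therefore assume that $\mathcal U-\mathcal U$ spans $\mathbb R^d$, reducing $d$ if necessary. Take as a basis $d$ elements of $\mathcal U-\mathcal U$ with maximal absolute determinant (a barycentric spanner; Awerbuch and Kleinberg, 2008). By Cramer's rule,
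$$e_1,\dots,e_d\in\mathcal U-\mathcal U\subseteq[-1,1]^d.$$
From Assumption 1, the analysis of the algorithm uses only that $\Delta_t\le2$.

Fix a measurable maximizer $u(q)\in\arg\max_{u\in\mathcal U}\langle q,u\rangle$. For $V\succ0$, define
$$M(q,V)=\mathbb E\big[u(q+Z)Z^\top\big]V^{-1},\qquad Z\sim\mathcal N(0,V).$$

> **Algorithm 1: DynLin-Tree.**
>
> Set $\chi=1000d^2H^2K$, take $\beta$ from Theorem 3.1, and set $\hat q_t=0$ for all $t$. For $m=0,1,\dots$, until $K$ episodes have been played:
>
> 1. Set $n=2^m$, $\varepsilon=32C_0\sigma/\sqrt n$ and $\lambda=1/(n\varepsilon\beta)$. Let $\hat u_t=u(\hat q_t)$, $\hat\Delta_t(u)=\langle\hat q_t,\hat u_t-u\rangle$ and $\hat\Delta(\mathbf u)=\sum_t\hat\Delta_t(u_t)$.
> 2. Find $W\in\mathcal W$ such that, with $\Sigma=\Sigma(W)$,
> $$W_t=\lambda I+M(\hat q_t,\varepsilon\Sigma_t)\quad\text{for all }t.$$
> 3. Define the random sequence $\mathbf U=(u(\hat q_t+Z_t))_{t\in[H]}$, where $\mathbf Z\sim\mathcal N(0,\varepsilon\Sigma)$. Let $f(\mathbf u)=(\mathbf u-\hat{\mathbf u},\hat\Delta(\mathbf u)^{1/2},1)$. Choose at most $4(dH+2)$ sequences $\mathbf u^i\in\mathcal U^H$ and weights $s_i>0$ such that
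> $$\mathbb Ef(\mathbf U)f(\mathbf U)^\top\preceq\sum_is_if(\mathbf u^i)f(\mathbf u^i)^\top\preceq9\,\mathbb Ef(\mathbf U)f(\mathbf U)^\top.$$
> 4. Run each experiment $(\mathbf u^i,\hat{\mathbf u})$ exactly $\lceil ns_i\rceil$ times. For each canonical basis vector of $\mathbb R^{dH}$, also run one experiment with that difference.
> 5. Compute the least-squares estimate $\hat g$ from this stage alone, and set $\hat q_t=\sum_{i\ge t}\hat g_i$.

Lemma A.1 shows that steps 2 and 3 are feasible.

**Theorem 3.2 (Upper Bound).** *Under Assumptions 1 and 2, DynLin-Tree satisfies*
$$\mathbb ER_K\lesssim\sigma d\sqrt{T\Lambda}\,\log\frac{eH}{\Lambda}+dH^2\log K.$$

*Proof Sketch.* The best linear approximation of $\mathbf U-\hat{\mathbf u}$ in terms of $\mathbf Z$ is $(W-\lambda I)\mathbf Z$. Step 2 therefore makes the actual inputs as informative as those in Theorem 3.1. It follows that the new estimation error in round $t$ is dominated by a small multiple of $Z_t$. Since the regret is a sum over rounds, comparing these marginal distributions is enough, and no union bound over sequences is needed. Each stage costs about $n\varepsilon\beta\asymp\sigma\beta\sqrt n$. ∎

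Under stability, only the end of an episode requires a non-stationary policy.

**Corollary 3.3 (Stable Systems).** *Suppose in addition that $K\ge H$, that $\rho(A)\le\bar\rho$ for a known $\bar\rho<1$, and that $\Phi(A)\|\omega\|\|B\|_2\max_{u\in\mathcal U}\|u\|\le K$. Then there is a policy with*
$$\mathbb ER_K\lesssim\sigma d\sqrt T+\sigma d\sqrt{KH_{\bar\rho}\Lambda}\,\log\frac{eH_{\bar\rho}}{\Lambda}+dH^2\log K.$$

**Remark (Comparison of the bounds).** In the range of Theorem 2.1, we have $dH^2\log K\lesssim\sigma d\sqrt T$. Theorem 3.2 and Corollary 3.3 are therefore tight up to universal constants, with the unit ball as a worst-case action set. For fixed $H$, the regret is eventually of order $\sigma dH\sqrt K$, but it takes exponentially many episodes in $H$ to reach this rate.

## 4. Related Works

**Bandits with Dynamics or Memory.** The model and the form of the optimal policy are due to Mussi et al. (2023). Choi et al. (2025) and Hwang et al. (2026) compete with open-loop sequences on one trajectory of a stable system with bilinear rewards. They obtain regret $\widetilde O(T^{2/3})$ and $\widetilde O(\sqrt T)$ respectively, and the latter bound is polynomial in the number of retained Markov parameters. Liu and Jia (2026) show that memory has an additive cost when the memory map is known. Neuman and Zhang (2023) learn an unknown convolution kernel over episodes in a trading problem. To our knowledge, no earlier work gives the minimax rate for finite-horizon DLBs, even up to logarithmic factors.

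**Linear Bandits.** Weighing exploration against estimation error under a Gaussian prior, as our lower bound does, goes back to Rusmevichientong and Tsitsiklis (2010). Wagenmaker et al. (2021) use experimental design and Gaussian widths for regret minimization. Gopalan (2026) obtains $O(d\sqrt T)$ regret in static linear bandits by freezing the mean of a Gaussian perturbation over doubling stages and comparing the estimation error with the perturbation. Our stage analysis has the same structure. The matrix $M$ is the Hessian of a smoothed support function, a standard object in perturbation methods (Abernethy et al., 2014; Wei, 2026).

**Prefix Sums.** Binary trees for prefix sums are used in private continual counting (Dwork et al., 2010; Chan et al., 2011). Matching logarithmic lower bounds follow from the trace norm of the prefix-sum matrix (see Matoušek et al., 2020). We use both ideas. What is new is their use for a convolution cut off by a deadline, with an unknown matrix-valued exploration cost in each round, together with the block construction that produces $\sqrt\Lambda$.

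## 5. Discussion and Conclusions

With resets, a $\widetilde O(\sigma d\sqrt T)$ leading term is attainable in DLBs against the optimal policy and without stability. The static rate $O(\sigma d\sqrt T)$ is not attainable in general, and Theorem 2.1 gives the excess up to constants.

Several questions remain. We have not optimized the additive term $dH^2\log K$ or the threshold on $K$. The algorithm relies on a fixed-point theorem, and we make no claim about its running time. Particular action sets, such as polytopes, may admit smaller logarithmic factors. Finally, our rates measure noise by the proxy $\sigma$ of a whole episode, and a known noise spectrum may allow finer bounds.

## Appendix A. Proofs and Derivations

### A.1 Proofs of Section 2

**Proof of Theorem 2.1.** It suffices to prove each of the two terms separately.

With $\omega=0$, a DLB is a static linear bandit over $T$ rounds. For the unit ball, unit Gaussian noise and $d\le2T$, every policy has regret at least $d\sqrt T/(16\sqrt3)$ for some $\theta$ with $\|\theta\|^2=d^2/(48T)$ (Lattimore and Szepesvári, 2020, Theorem 24.2). Scaling by $\sigma$ keeps $\|\theta\|\le1$ and gives the first term. We now prove the second.

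**Step 1: the prior.** Set
$$H_0=\min\Big\{H,\Big\lfloor\frac{\log K}{32(1-\bar\rho)}\Big\rfloor\Big\},\qquad N=\min\Big\{H,\Big\lfloor\frac{\log K}{16}\Big\rfloor\Big\},\qquad L=\Big\lfloor\frac{H_0}N\Big\rfloor.$$
For $C$ large, we have $1\le N\le H_0$, $N\asymp\Lambda$ and $H_0\asymp H_{\bar\rho}$.

Divide the last $NL$ rounds into consecutive blocks $I_1,\dots,I_N$ of length $L$. Let $I_0$ contain the earlier rounds, if there are any. For $t\in I_b$, put
$$q_t=\mu_b(1,z_t),\qquad \mu_b=2^{-b-2}K^{-1/16},$$
where $z_t\in\mathbb R^{d-1}$ and $z_t=0$ on $I_0$. This determines $g_t=q_t-q_{t+1}$, with $q_{H+1}=0$. Rewards follow (1), with zero offsets and independent $\mathcal N(0,\sigma^2)$ noise.

Let $D\in\mathbb R^{(L+1)\times L}$ be the difference matrix given by $(Dx)_s=x_s-x_{s+1}$ for $0\le s\le L$, where $x_0=x_{L+1}=0$. Put $P=(D^\top D)^{-1/2}$. Then $DP$ has orthonormal columns. The eigenvalues of $D^\top D$ are $4\sin^2\frac{\pi j}{2L+2}$ for $j\in[L]$, so
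$$\frac{L+1}{\pi}\log(L+1)\le\operatorname{tr}P\le\frac{L+1}2(1+\log L).\tag{2}$$
Independently for each $b\in[N]$ and $i\in[d-1]$, draw
$$z^{b,i}=(z_{t,i})_{t\in I_b}\sim\mathcal N(0,\kappa_bP),\qquad \kappa_b=\frac{\sigma}{4\mu_b\sqrt{K(L+1)}}.$$
Let $z$ collect these vectors, and let $\Pi$ be its block-diagonal covariance. Expectations below include this prior.

We have $\sum_b\kappa_b\le2\kappa_N$ and $\mu_N\ge K^{-1/8}/4$. Hence (2) gives
$$\nu:=\mathbb E\|z\|^2\le3\sigma dHK^{-3/8}\le3K^{-1/8}.\tag{3}$$
Define $Q=K\sum_{b=1}^N\mu_b\sum_{t\in I_b}\mathbb E\|z_t\|^2$. By (2) and $L+1\ge\max\{2,H_0/N\}$,
$$Q=\frac{\sigma N(d-1)}4\sqrt{\frac K{L+1}}\operatorname{tr}P\gtrsim\sigma d\sqrt{KH_{\bar\rho}\Lambda}\log\frac{eH_{\bar\rho}}\Lambda.\tag{4}$$

**Step 2: regret controls squared error.** Let $w$ denote the last $d-1$ coordinates of an action $u$. For $t\in I_b$,
$$\Delta_t(u)\ge\frac{\|q_t\|}2\Big\|u-\frac{q_t}{\|q_t\|}\Big\|^2\ge\frac{\mu_b}2\Big\|w-\frac{z_t}{\sqrt{1+\|z_t\|^2}}\Big\|^2\ge\frac{\mu_b}4\|w-z_t\|^2-\frac{\mu_b}8\|z_t\|^6.$$
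The last inequality uses $1-(1+x)^{-1/2}\le x/2$. By Minkowski's inequality, every centered Gaussian vector $Y$ satisfies
$$\mathbb E\|Y\|^{2j}\le(2j-1)!!\,(\mathbb E\|Y\|^2)^j.\tag{5}$$
It follows that
$$\mathbb ER_K\ge\frac{\mathcal E}4-\frac{15}8\nu^2Q,\qquad\text{where}\quad \mathcal E=\sum_{b=0}^N\mu_b\sum_{k=1}^K\sum_{t\in I_b}\mathbb E\|w_{k,t}-z_t\|^2.\tag{6}$$
Let $E_b=\sum_k\sum_{t\in I_b}\mathbb E\|w_{k,t}\|^2$ be the exploration energy of block $b$. From $\|w\|^2\le2\|w-z_t\|^2+2\|z_t\|^2$ we get
$$\sum_{b=0}^N\mu_bE_b\le2\mathcal E+2Q.\tag{7}$$

**Step 3: small error requires energy.** For given actions, the mean rewards are affine in $z$. Let $X$ be the matrix of the linear part at the realized actions. The factors that the policy contributes to the likelihood do not depend on $z$. Hence the posterior of $z$ after all $K$ episodes is Gaussian, with covariance
$$(\Pi^{-1}+\sigma^{-2}X^\top X)^{-1}\succeq\Pi-\sigma^{-2}\Pi X^\top X\Pi.$$
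Here we used $(I+V)^{-1}\succeq I-V$ for $V\succeq0$.

Every $w_{k,t}$ is a function of the final history. Its mean squared distance from $z_t$ is therefore at least the expected trace of the posterior covariance of $z_t$. Writing $X_{b,i}$ for the columns of $X$ that correspond to $z^{b,i}$, we obtain
$$\mathcal E\ge Q-K\sum_{b=1}^N\frac{\mu_b\kappa_b^2}{\sigma^2}\sum_{i=1}^{d-1}\mathbb E\|X_{b,i}P\|_F^2.\tag{8}$$

The mean reward in round $H-a$ of episode $k$ is $\sum_s\langle u_{k,s-a},g_s\rangle$, where actions with a nonpositive index are zero. The vector $z^{b,i}$ contributes $\mu_bDz^{b,i}$ to coordinate $i+1$ of the vectors $g_s$ with $\min I_b-1\le s\le\max I_b$. Thus
$$X_{b,i}=\mu_bY_{b,i}D,\qquad (Y_{b,i})_{(k,a),s}=w_{k,s-a,i}.$$
If $s=0$ occurs, its column is zero.

Each of the $L+1$ columns of $Y_{b,i}$ has squared norm at most $\sum_k\sum_{t\le\max I_b}w_{k,t,i}^2$. In particular, no later block contributes. Since $\|DP\|_2=1$,
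$$\sum_i\mathbb E\|X_{b,i}P\|_F^2\le\mu_b^2(L+1)\sum_{c=0}^bE_c.$$
Substitute this in (8), and use $\sum_{b\ge c}\mu_b\le2\mu_c$ and (7):
$$\mathcal E\ge Q-\frac1{16}\sum_{b=1}^N\mu_b\sum_{c=0}^bE_c\ge Q-\frac18\sum_{c=0}^N\mu_cE_c\ge Q-\frac{\mathcal E+Q}4.$$
Hence $\mathcal E\ge3Q/5$. By (3) and (6), $\mathbb ER_K\ge Q/8$ when $C$ is large.

**Step 4: an admissible instance.** On the event $\|z\|>1$,
$$R_K\le2T\max_t\|q_t\|\le T\|z\|\le T\|z\|^{32}.$$
By (3), (5) and $T\le K^{5/4}$, this event contributes $O(K^{-3/4})$ to $\mathbb ER_K$. So some $z$ with $\|z\|\le1$ has expected regret at least $Q/10$. For this $z$ we have $\|q_t\|\le\sqrt2\mu_0\le1$, and Assumption 1 holds.

It remains to realize the instance as a DLB. The first coordinate of $q_t$ is nonincreasing, from at most $\mu_0$ down to $0$. Therefore $\|g\|^2\le\mu_0^2+4\mu_0^2\|z\|^2\le5\mu_0^2$. Since $\log(1/\bar\rho)\le2(1-\bar\rho)$,
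$$\|g\|\le K^{-1/16}\le\bar\rho^{H_0}.$$
Moreover, $h^{\{s\}}=g_{H-s}$ vanishes for $H_0<s<H$.

Take state dimension $H$, $x_1=0$, $\omega=e_1$ and $\theta=h^{\{0\}}$. Let $A$ be $\bar\rho$ times a cyclic permutation matrix, chosen so that $e_1^\top A^{s-1}=\bar\rho^{s-1}e_s^\top$ for $s\in[H]$. Let row $s$ of $B$ be $\bar\rho^{1-s}(h^{\{s\}})^\top$ for $s<H$, and let row $H$ be zero.

This system has the required Markov parameters. It satisfies $\rho(A)=\bar\rho$, $\Phi(A)=1$, $\|\theta\|\le1$ and $\|B\|_F\le\bar\rho^{-H_0}\|g\|\le1$. Together with (4), this proves the theorem. ∎

### A.2 Proofs of Section 3

**Proof of Theorem 3.1.**

**Construction.** Partition $[H]$ into consecutive nonempty blocks $I_1,\dots,I_N$, each of length $L=\lceil H/N\rceil$ or $L-1$. Let $b(t)$ be the index of the block that contains $t$.

Halve each block recursively, down to singletons, and call the resulting intervals *nodes*. Set $\ell=1+\lceil\log_2L\rceil$. Each round lies in at most $\ell$ nodes, and each subinterval of a block is a disjoint union of at most $2\ell$ nodes.

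Define
$$V_t=\sum_{j\le t}2^{b(j)-b(t)}W_j,\qquad \bar W_b=\sum_{j\in I_b}W_j,\qquad \bar V_c=\sum_{b<c}\bar W_b\quad(2\le c\le N).$$
For a node $J\subseteq I_b$ and a round $t$, define
$$P_J=V_{\max J}^{-1}+\bar W_b^{-1},\qquad \Gamma_t=V_t^{-1}+\sum_{c>b(t)}\bar V_c^{-1}.$$
With $\mathbf 1_J\in\mathbb R^H$ the indicator of $J$, set
$$\Sigma^0=\sum_J(\mathbf 1_J\mathbf 1_J^\top)\otimes P_J,\qquad \Sigma=8\sqrt L\,\big(\Sigma^0+\ell\operatorname{diag}(\Gamma_1,\dots,\Gamma_H)\big).$$
This matrix is positive definite and continuous in $W$. Property 3 follows from $\Sigma_t\succeq V_t^{-1}$ and $V_t\preceq H\lambda\chi I$.

**Property 1.** Fix $g$, and write $m(E,a)=\sum_{j\in E}W_jg_{j+a}$. Then
$$\mathcal I:=\mathcal I_{W\Sigma^0W}(g)=\sum_{a=0}^{H-1}\sum_J\|m(J,a)\|_{P_J}^2.$$
Let $E$ and $E'$ be intervals, each contained in a block, with $\max E\le\min E'$. Grouping the pairs $(j,i)\in E\times E'$ by their lag $a=i-j$ gives
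$$\Big(\sum_{j\in E}W_j\Big)\Big(\sum_{i\in E'}g_i\Big)=\sum_{a\in E'-E}m\big(E\cap(E'-a),a\big).$$
There are at most $2L$ lags, all in $\{0,\dots,H-1\}$, and each $E\cap(E'-a)$ is an interval. So the right side is a sum of terms $m(J,a)$ over at most $4L\ell$ distinct pairs $(J,a)$. If $0\preceq P\preceq P_J$ for all nodes $J\subseteq E$, Cauchy–Schwarz yields
$$\Big\|\Big(\sum_{j\in E}W_j\Big)\Big(\sum_{i\in E'}g_i\Big)\Big\|_P^2\le4L\ell\sum_{J\subseteq E}\ \sum_{a\in E'-E}\|m(J,a)\|_{P_J}^2.\tag{9}$$

Decompose
$$\sum_{i\ge t}g_i=r_t+\sum_{c>b(t)}\bar g_c,\qquad r_t=\sum_{i\in I_{b(t)},\,i\ge t}g_i,\qquad \bar g_c=\sum_{i\in I_c}g_i.$$

To bound $r_t$, let $c=b(t)$. For each $b\le c$, apply (9) with $E=I_b\cap[1,t]$, $E'=I_c\cap[t,H]$ and $P=2^{b-c}V_t^{-1}$. This choice of $P$ is allowed, because $V_t\succeq2^{b-c}V_j$ for all $j\in E$. By the triangle inequality,
$$\|r_t\|_{V_t}=\|V_tr_t\|_{V_t^{-1}}\le\sum_{b\le c}2^{b-c}\,2^{(c-b)/2}\sqrt{4L\ell\,\mathcal I}\le7\sqrt{L\ell\,\mathcal I}.$$

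To bound the block sums, apply (9) for $b<c$ with $E=I_b$, $E'=I_c$ and $P=\bar W_b^{-1}$. The left side is then $\|\bar g_c\|^2_{\bar W_b}$. For fixed $b$ and $a$, the interval $I_b+a$ meets at most two blocks. Summing over all $b<c$ thus counts each pair $(J,a)$ at most twice, and
$$\sum_{c=2}^N\|\bar g_c\|_{\bar V_c}^2\le8L\ell\,\mathcal I.$$

By Cauchy–Schwarz and the last two bounds,
$$\Big\langle x,\sum_{i\ge t}g_i\Big\rangle^2\le\|x\|_{\Gamma_t}^2\Big(\|r_t\|^2_{V_t}+\sum_{c>b(t)}\|\bar g_c\|^2_{\bar V_c}\Big)\le57L\ell\,\|x\|_{\Gamma_t}^2\,\mathcal I.$$
Property 1 follows, since $\Sigma_t\succeq8\sqrt L\,\ell\,\Gamma_t$ and $\mathcal I_{W\Sigma W}(g)\ge8\sqrt L\,\mathcal I$.

**Property 2.** Let $\Psi=\sum_t\operatorname{tr}(W_tV_t^{-1})$. Each term is at most $d$, so $\Psi\le dH$.

For a second bound, put $\tilde V_t=2^{b(t)}V_t$. For $t\ge2$, the inequality $1-x\le-\log x$ gives
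$$\operatorname{tr}(W_tV_t^{-1})=\operatorname{tr}(I-\tilde V_{t-1}\tilde V_t^{-1})\le\log\det\tilde V_t-\log\det\tilde V_{t-1}.$$
Telescoping,
$$\Psi\le d+d\log(2^{N-1}H\chi)\le d\big(N+\log(H\chi)\big).$$
By the definition of $N$, the two bounds together give $\Psi\le2dN$.

For $t\in J$ we have $V_{\max J}\succeq V_t$, and so $\operatorname{tr}(W\Sigma^0)\le\ell(\Psi+dN)$. Exchanging the order of summation,
$$\sum_t\operatorname{tr}(W_t\Gamma_t)=\Psi+\sum_{c=2}^N\operatorname{tr}(\bar V_c\bar V_c^{-1})\le\Psi+dN.$$
Hence $\operatorname{tr}(W\Sigma)\le48dN\sqrt L\,\ell$. This is at most $\beta$, because $L\le2H/N$ and $\ell\le3\log(eH/N)$. ∎

**Lemma A.1 (Feasibility).** *Steps 2 and 3 of Algorithm 1 are feasible whenever $n\le K$. The $K$ episodes are exhausted by the end of stage $\lfloor\log_2K\rfloor$.*

*Proof.* The support function $\phi(q)=\max_{u\in\mathcal U}\langle q,u\rangle$ is convex and Lipschitz, with gradient $u(q)$ almost everywhere. Differentiating the Gaussian density shows that $M(q,V)$ is the Hessian of the convex function $q\mapsto\mathbb E\phi(q+Z)$. It is therefore symmetric and positive semidefinite. Writing it as an integral against the Gaussian density also shows that it is continuous in $(q,V)$.

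Since $\mathbb EZ=0$, we may replace $u(q+Z)$ by $u(q+Z)-u(q)$ in the definition of $M$. This difference has norm at most $\sqrt d$, so Cauchy–Schwarz gives $\|M(q,V)\|_2\le\sqrt{d\|V^{-1}\|_2}$. By property 3,
$$\|M(\hat q_t,\varepsilon\Sigma_t)\|_2\le\sqrt{dH\lambda\chi/\varepsilon}=\lambda\sqrt{dHn\beta\chi}\le\lambda\chi/2,$$
where we used $dHn\beta\le250d^2H^2K=\chi/4$. The equation in step 2 thus defines a continuous map of the compact convex set $\mathcal W$ into itself. Brouwer's theorem gives a fixed point.

By Carathéodory's theorem, $\mathbb Ef(\mathbf U)f(\mathbf U)^\top$ is a finite convex combination of matrices $f(\mathbf u)f(\mathbf u)^\top$ with $\mathbf u\in\mathcal U^H$. Fact A then gives step 3. Both steps select from nonempty compact sets (allowing zero weights) that depend measurably on $\hat q$, so the selections can be made measurably.

Finally, the last coordinate of $f$ shows that $\sum_is_i\ge1$. Hence stage $m$ contains at least $2^{m+1}$ episodes. ∎

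For a given stage, define the nonnegative convex functions
$$F_t(z)=\max_{u\in\mathcal U}\big\{\langle u-\hat u_t,z\rangle-\hat\Delta_t(u)\big\}.$$
Let $\hat q_t'$ be the estimate computed at the end of the stage, and let $\zeta_t=\hat q_t'-q_t$.

**Lemma A.2 (One Stage).** *Conditionally on the history before a stage with $n\le K$,*
$$\sum_is_i\le9,\qquad \sum_is_i\hat\Delta(\mathbf u^i)\le9\varepsilon\beta,\qquad \sum_t\mathbb E\big[F_t(16\zeta_t)+F_t(-16\zeta_t)\big]\le2\varepsilon\beta.$$

*Proof.* Put $\mathbf v=\mathbf U-\hat{\mathbf u}$ and $M=W-\lambda I$. By step 2, $\mathbb E[v_tZ_t^\top]=\varepsilon M_t\Sigma_t$. The vector $v_t$ is a function of $Z_t$, and $\mathbb E[Z_j\mid Z_t]=\Sigma_{jt}\Sigma_t^{-1}Z_t$. It follows that
$$\mathbb E[\mathbf v\mathbf Z^\top]=\varepsilon M\Sigma.\tag{10}$$

The maximum that defines $F_t(Z_t)$ is attained at $U_t$. So $F_t(Z_t)+\hat\Delta_t(U_t)=\langle v_t,Z_t\rangle$. By (10) and property 2,
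$$\sum_t\mathbb EF_t(Z_t)+\mathbb E\hat\Delta(\mathbf U)=\varepsilon\operatorname{tr}(M\Sigma)\le\varepsilon\beta.\tag{11}$$
The first two claims now follow from the last two diagonal entries in step 3.

Expanding $\mathbb E(\mathbf v-M\mathbf Z)(\mathbf v-M\mathbf Z)^\top\succeq0$ with (10) gives $\mathbb E\mathbf v\mathbf v^\top\succeq\varepsilon M\Sigma M$. Also $\lambda\|\Sigma\|_2\le\operatorname{tr}(W\Sigma)\le\beta$, so $n\varepsilon\lambda^2\Sigma\preceq I$. The experiments of step 4 therefore satisfy
$$G\succeq I+n\,\mathbb E\mathbf v\mathbf v^\top\succeq n\varepsilon(\lambda^2\Sigma+M\Sigma M)\succeq\frac{n\varepsilon}2W\Sigma W.$$
In particular, the least-squares estimate is unique.

All experiments are fixed at the start of the stage, and the offsets cancel in each of them. By Assumption 2 and the tower rule, their stacked noise vector is $2\sigma^2$-subgaussian. For least squares, $\langle x,\zeta_t\rangle$ is then subgaussian with variance proxy
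$$2\sigma^2\sup_{g'\ne0}\frac{\langle x,\sum_{i\ge t}g_i'\rangle^2}{\mathcal I_G(g')}\le\frac{4\sigma^2}{n\varepsilon}\|x\|_{\Sigma_t}^2=\frac{\|x\|_{\varepsilon\Sigma_t}^2}{(16C_0)^2},$$
where the inequality uses property 1. Thus $16C_0(\varepsilon\Sigma_t)^{-1/2}\zeta_t$ is $1$-subgaussian. Fact B gives $\mathbb EF_t(\pm16\zeta_t)\le\mathbb EF_t(Z_t)$, and (11) completes the proof. ∎

**Proof of Theorem 3.2.** If $K\le dH$, then $R_K\le2KH\le2dH^2$. Otherwise, the value $N$ in Theorem 3.1 satisfies $\Lambda\le N\lesssim\Lambda$, and
$$\beta\lesssim d\sqrt{H\Lambda}\log(eH/\Lambda).$$
For the analysis, run stages $0,\dots,\lfloor\log_2K\rfloor$ to completion. This can only increase the regret.

**Estimated gaps track true gaps.** Define $\delta_{0,t}=2$ and
$$\delta_{m+1,t}=\tfrac14\big(\delta_{m,t}+F_t(16\zeta_t)+F_t(-16\zeta_t)\big),$$
where $F_t$ and $\zeta_t$ belong to stage $m$. We claim that, at the start of stage $m$, for all $u$ and $t$,
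$$\Delta_t(u)\le2\hat\Delta_t(u)+\delta_{m,t},\qquad \hat\Delta_t(u)\le2\Delta_t(u)+\delta_{m,t}.\tag{12}$$
This holds for $m=0$. If it holds for $m$, the definition of $F_t$ gives
$$16|\langle u-\hat u_t,\zeta_t\rangle|\le\hat\Delta_t(u)+F_t(16\zeta_t)+F_t(-16\zeta_t)\le2\Delta_t(u)+4\delta_{m+1,t}.$$
Applying this to both $u$ and $u_t^*$,
$$\big|\langle u_t^*-u,\hat q_t'\rangle-\Delta_t(u)\big|\le\tfrac18\Delta_t(u)+\tfrac12\delta_{m+1,t}.$$
In particular, the new estimated gap of $u_t^*$ lies in $[0,\delta_{m+1,t}/2]$. The new estimated gap of $u$ is $\hat\Delta'_t(u)=\hat\Delta'_t(u_t^*)+\langle u_t^*-u,\hat q_t'\rangle$. Hence
$$\tfrac78\Delta_t(u)-\tfrac12\delta_{m+1,t}\le\hat\Delta_t'(u)\le\tfrac98\Delta_t(u)+\delta_{m+1,t},$$
which proves (12) for $m+1$.

Let $\delta_m=\sum_t\delta_{m,t}$ and $\varepsilon_m=32C_0\sigma2^{-m/2}$. Lemma A.2 gives $\mathbb E\delta_{m+1}\le\mathbb E\delta_m/4+\varepsilon_m\beta/2$. By induction,
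$$\mathbb E\delta_m\le2H4^{-m}+2\varepsilon_m\beta.$$

**Summing over stages.** By (12), the experiment $(\mathbf u^i,\hat{\mathbf u})$ has regret at most $2\hat\Delta(\mathbf u^i)+2\delta_m$. Every experiment also has regret at most $4H$. Use the first bound for $ns_i$ repetitions, and the second for the rounding and the basis experiments. By Lemma A.2, stage $m$ has regret at most
$$18\cdot2^m(\varepsilon_m\beta+\delta_m)+4H(5dH+8).$$
Taking expectations and summing over $m\le\log_2K$ gives
$$\mathbb ER_K\lesssim\sigma\beta\sqrt K+dH^2\log K,$$
which is the claimed bound. ∎

**Proof of Corollary 3.3.** Let $H'=\lceil4\log K/(1-\bar\rho)\rceil$. If $H\le4H'$, then $H\asymp H_{\bar\rho}$ and Theorem 3.2 suffices.

Suppose that $H>4H'$. Then $H'\asymp H_{\bar\rho}$, $\Lambda=\log K$, and $1/(1-\bar\rho)\le H\le K$. For every $u\in\mathcal U$,
$$\sum_{s>H'}|\langle h^{\{s\}},u\rangle|\le\frac{K\bar\rho^{H'}}{1-\bar\rho}\le K^{-2}\le\frac1T.\tag{13}$$
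Group the episodes into consecutive pairs, and run two copies of Algorithm 1.

**The first $H-H'$ rounds.** The first copy has horizon $1$. For each pair of episodes it chooses one action $u$, which is held in rounds $1,\dots,H-H'$ of both. Its feedback is the average reward over rounds $H'+1,\dots,H-H'$ of the first episode in the pair.

This feedback equals a fixed offset, plus $\langle\bar q,u\rangle$, plus $(2\sigma^2/H)$-subgaussian noise. Here $\bar q$ is an average of partial sums $\sum_{s\le j}h^{\{s\}}$ with $H'\le j<H$. So $|\langle\bar q,u\rangle|\le1$, and (13) gives $|\langle\bar q-q_t,u\rangle|\le1/T$ for all $t\le H-H'$. By Theorem 3.2, the expected regret in these rounds is of order at most
$$H\big(\sigma d\sqrt{K/H}+d\log K\big)+1\lesssim\sigma d\sqrt T+dH\log K.$$

**The last $H'$ rounds.** The second copy has horizon $H'$ and runs one experiment per pair of episodes. The earlier actions are the same in both episodes, so their effect cancels along with the offsets. All actions are fixed before each episode starts, so Assumption 2 still applies. The proof of Theorem 3.2 therefore bounds the expected regret in these rounds by a constant times
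$$\sigma d\sqrt{KH'\Lambda}\,\log(eH'/\Lambda)+dH'^2\log K.$$
Adding the two bounds proves the corollary. ∎
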